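\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,cite}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{corollary}{\textbf{Corollary}}
\newtheorem{assumption}{\textbf{Assumption}}
\newtheorem{problem}{\textbf{Problem}}
\newtheorem{example}{\textbf{Example}}
\newtheorem{remark}{\textbf{Remark}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}

\begin{document}

\title{Near-Optimal Dual-AoI Scheduling for Doubling Costs under Correlated Channels and Arrivals: An Algorithm and Matching Hardness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When sensors share a fading channel, their ages of information (AoI) rise and fall together, and the scheduling problem does not separate by sensor even in a large network. We study $N$ sensors with random arrivals and one-packet buffers, at most $M$ of which transmit in a slot. Arrivals and link qualities are driven by an observed, uncontrolled Markov chain that can be simulated and may have exponentially many states. The AoI costs are doubling, which allows polynomial growth. We assume that either the costs saturate or delivery opportunities recur within a given time scale. For every fixed $\varepsilon>0$, we give a policy whose cost is within a factor $1+\varepsilon+O(M^{-1/2})$ of the optimal causal policy. Its work per slot is polynomial in $N$ and the time scale, with an exponent that depends on $\varepsilon$. The key fact is that $O(\varepsilon^{-2}\log(1/\varepsilon))$ rounds of a suitable policy improvement suffice, whatever the network size and channel memory. We also show that, for every fixed $M\ge2$ and general finite-state channels, approximation within $1+c/\sqrt M$ is NP-hard for an absolute constant $c>0$. Finally, we give a network with a shared two-state channel in which no index policy is asymptotically optimal.
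\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{} monitoring center that serves many wireless sensors must decide in every slot whose data to collect. The quality of its view is commonly measured by a function of the age of information (AoI). When data arrive at random, two ages matter for each sensor: that of the packet in its buffer, and that of the last packet received from it. When the sensors also share a channel with memory, the value of a transmission depends on how crowded the coming good slots will be.

Zhang, Cao and Cao \cite{source} formulated this dual-AoI problem for a shared Gilbert--Elliott channel. Their Markov decision process (MDP) has exponentially many states. They therefore apply one step of policy improvement to a randomized policy, whose value function is a sum over sensors. The resulting structure-informed scheduling policy (SISP) is close to optimal in their experiments with two and three sensors. Their analysis compares it with the randomized policy, and leaves open whether the optimum can be approached efficiently.

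The obstacle is correlation. With independent sensors, fluctuations average out in a large network, and a single price for bandwidth decouples the problem. A shared outage does not average out. It leaves a backlog at all sensors at once, so the right price depends on the channel history. The number of relevant histories is exponential in the typical age.

This paper overcomes that obstacle for doubling costs in any observed, uncontrolled Markov environment that can be simulated. The contributions are as follows.
\begin{enumerate}
\item We give a policy with ratio $1+\varepsilon+O(M^{-1/2})$ against the optimal causal policy with the same $M$ channels (Theorem~\ref{thm:main}). The hidden constant depends only on the doubling constant. For fixed $\varepsilon$, the work per slot is polynomial in $N$ and in one time scale, either an age truncation or a recurrence time. The number of simulator calls does not depend on the number of environment states.
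\item We prove that the order $M^{-1/2}$ is optimal for general finite-state channels. For every fixed $M\ge2$, approximation within $1+c/\sqrt M$ is NP-hard (Theorem~\ref{thm:hard}). For even $M$, the same construction excludes every constant ratio for untruncated exponential costs.
\item In the two-state model of \cite{source}, we exhibit bounded costs for which every index policy, including SISP, keeps a positive relative gap as $M\to\infty$ (Theorem~\ref{thm:index}).
\end{enumerate}
The exponent in our running time is large. The results determine what polynomial-time scheduling can achieve, and we make no claim of practical speed.

Section II discusses earlier work, and Section III states the problem. Section IV constructs the policy. Section V gives the two lower bounds, and Section VI concludes. Proofs are in the appendices.

\textit{Notations:} $\E$ and $\Pr$ denote expectation and probability, $\ind\{\cdot\}$ is an indicator, and $x^+=\max\{x,0\}$. Intervals of slots contain integers only. The letter $C$ denotes a positive constant that depends only on the exponent $q$ of Assumption~\ref{as:cost} and may change between occurrences.

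\section{Related Works}
For independent, memoryless links and linear AoI, constant approximation ratios were proved in \cite{kadota18}, and with Bernoulli arrivals in \cite{kadota21}. The related deterministic problem of data broadcast has an approximation scheme \cite{ksy}. Whittle indices for nonlinear costs were derived in \cite{tripathi}, and recent index results treat random arrivals without buffers \cite{nino} and partially observed channels \cite{wang26}. Asymptotic optimality is known for independent links \cite{maatouk} and independent Markov channels \cite{tang}. One step of improvement from a randomized base policy is used in \cite{zhou,source}. Adversarial channels are studied in \cite{banerjee,mandal}, where the benchmark knows the future.

The closest work on correlation is that of Brown and Zhang \cite{brown}, on dynamic programs with a shared resource and a shared Markov signal. They obtain asymptotic optimality with multipliers that depend on the signal history, and show that restricted multipliers can leave a linear gap. The number of such multipliers grows exponentially with the horizon. Our Theorem~\ref{thm:main} avoids this growth. Our Theorem~\ref{thm:index} is an AoI counterpart of their gap that applies to all index policies.

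Nested simulation removes the dependence on the number of states, but for general MDPs its cost is exponential in the horizon \cite{kmn}. Nesting of bounded depth gives additive guarantees for optimal stopping \cite{goldberg} and for stochastic packing with sparse columns \cite{cetin}. We use this idea as well. Here, however, one transmission affects a number of cost terms that grows with the age scale, and we seek a relative error. The main task is to keep the depth independent of that scale.

Several tools are borrowed. The improvement step combines the locally greedy argument for coverage \cite{fnw} with potential methods for covering programs \cite{young}, and its potential function comes from agnostic boosting \cite{kalai}. The analysis of the base schedule follows greedy load balancing \cite{awerbuch}, and a similar rule was used for data staleness in \cite{bateni}. The rounding is systematic sampling \cite{madow}. The passage from set splitting to a square-root gap is inspired by the hardness of discrepancy minimization \cite{cnn}. Table~\ref{tab:related} compares the closest guarantees.

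\begin{table*}[t]
\centering
\caption{Closest Guarantees}
\label{tab:related}
\begin{tabular}{llll}
\toprule
\textbf{Reference} & \textbf{Environment} & \textbf{Guarantee} & \textbf{Method}\\
\midrule
\cite{kadota18,kadota21} & Independent, memoryless & Constant ratio & Randomized and Max-Weight rules\\
\cite{maatouk,tang} & Independent across sensors & Asymptotically optimal & One bandwidth price\\
\cite{brown} & Shared Markov signal & Asymptotically optimal & One price per signal history\\
\cite{source} & Shared two-state channel & Improves on a randomized policy & One improvement step\\
This work & Observed Markov chain with a simulator & $1+\varepsilon+O(M^{-1/2})$ for doubling costs & Boundedly many improvement steps\\
\bottomrule
\end{tabular}
\end{table*}

\section{System Model and Problem Formulation}
There are $N$ sensors and $M\le N$ channels. In slot $k\ge1$, the scheduler chooses $d(k)\in\{0,1\}^N$ with
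\begin{equation}\label{eq:cap}
\sum_{i=1}^N d_i(k)\le M .
\end{equation}

\subsection{Correlated Channel and Arrival Model}
The \emph{environment} is a finite Markov chain $\omega(0),\omega(1),\dots$ that the decisions do not affect. A packet arrives at sensor $i$ in slot $k$ if $\gamma_i(k):=\gamma_i(\omega(k))\in\{0,1\}$ equals one. Given the whole chain, the link outcomes $\theta_i(k)$ are independent Bernoulli variables with means $p_i(\omega(k))$. A transmission succeeds if $d_i(k)\theta_i(k)=1$.

A \emph{causal policy} chooses $d(k)$ from $\omega(0),\dots,\omega(k-1)$, earlier acknowledgments, and private randomness. It has a \emph{simulator} which, given a state $\omega$, returns a sample of the next state and the values $\gamma_i(\omega)$, $p_i(\omega)$ and
\[
\bar p_i(\omega)=\E[p_i(\omega(k))\mid\omega(k-1)=\omega].
\]
We count each simulator call, random draw, arithmetic step and cost evaluation as one operation.

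\begin{example}\label{ex:ge}
In \cite{source}, a shared state $\vartheta(k)\in\{0,1\}$ is a Markov chain, arrivals are independent with rates $\lambda_i$, and a transmission in slot $k$ succeeds with probability $p_i^{\vartheta(k-1)}$. This is the case $\omega(k)=(\vartheta(k-1),\vartheta(k),\gamma(k))$. Larger states describe individual fading, delayed channel reports, or bursty arrivals that are correlated with the channel.
\end{example}

We may assume that all of $\theta(k)$ is revealed after slot $k$. Indeed, once $\omega(k)$ is known, the scheduler can replace the outcome of each unscheduled link by a fresh Bernoulli variable with mean $p_i(\omega(k))$. The completed vector has the same conditional law as $\theta(k)$ and agrees with it on the scheduled links. So any policy that uses full feedback can be run with acknowledgments alone, at the same expected cost. We use full feedback from now on, which lets several policies run side by side on one sample path.

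\subsection{Dual AoI and the AoI Function}
The local age $\Delta_i^L$ and the receiver age $\Delta_i^R$ start at zero and evolve as in \cite{source}:
\begin{align*}
\Delta_i^L(k)&=(1-\gamma_i(k))\,(\Delta_i^L(k-1)+1),\\
\Delta_i^R(k)&=\begin{cases}\Delta_i^L(k-1)+1,& d_i(k)\theta_i(k)=1,\\ \Delta_i^R(k-1)+1,&\text{otherwise.}\end{cases}
\end{align*}
Sensor $i$ pays $f_i(\Delta_i^R(k))$ in slot $k$.

\begin{assumption}[Doubling costs]\label{as:cost}
Each $f_i$ is positive and nondecreasing. For some integer $q\ge1$, we have $f_i(2h)\le2^qf_i(h)$ for all $i$ and all $h\ge1$.
\end{assumption}

\begin{example}
Weighted linear AoI has $q=1$, whatever the weights. Nonzero polynomials of degree at most $q$ with nonnegative coefficients also qualify. So does a positive nondecreasing function truncated at an age $\bar\Delta$, as in the computations of \cite{source}, if $2^q\ge f_i(\bar\Delta)/f_i(1)$. Untruncated exponential functions do not qualify.
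\end{example}

\begin{assumption}[Time scale]\label{as:time}
One of the following holds, with a known integer parameter.
\begin{enumerate}
\item[(a)] Every $f_i$ is constant on $[\bar\Delta,\infty)$.
\item[(b)] For every sensor $i$ and initial state, with probability at least $1/2$ there are slots $1\le a<k\le L$ with $\gamma_i(a)=\theta_i(k)=1$.
\end{enumerate}
Put $\bar H=\bar\Delta$ in case (a) and $\bar H=NL$ in case (b).
\end{assumption}

In Example~\ref{ex:ge}, suppose that all $\lambda_i\ge\lambda$, all $p_i^1\ge p$, and all channel transition probabilities are at least $\kappa$. Then (b) holds with $L=O(1/\lambda+1/(\kappa p))$.

\subsection{Problem Formulation}
For any random schedule $d$, whether or not it obeys \eqref{eq:cap}, let
\[
J_T(d)=\E\sum_{k=1}^T\sum_{i=1}^Nf_i(\Delta_i^R(k)).
\]
Let $J_T^*(m)$ be its infimum over causal policies with $m$ channels, and write $J_T^*=J_T^*(M)$. With $\Phi=\sum_if_i(1)$, we have $J_T^*\ge T\Phi$.

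\begin{problem}\label{prob}
Minimize $\limsup_{T\to\infty}J_T(d)/T$ over causal policies that obey \eqref{eq:cap}.
\end{problem}

A long-run average could hide an exponentially long start-up computation. We therefore require the guarantee at every horizon beyond a polynomial bound.

\section{The Proposed Scheduling Policy}
We first rewrite the cost as the weight of unmet demands. A simple base schedule on a few channels meets most of them. A sequence of auxiliary policies, called voters, then works on the rest, each attending to the demands that its predecessors neglect. Finally, votes are converted into transmissions.

\subsection{Covering Formulation}
A \emph{demand} is a triple $e=(i,s,t)$ with $1\le s<t$. It asks that some packet arriving at sensor $i$ in slot $s$ or later be delivered by slot $t$. Its weight and its set of \emph{useful slots} are
\begin{align*}
w_e&=f_i(t-s+1)-f_i(t-s),\\
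U_e&=\{k\le t:\theta_i(k)=1,\ \gamma_i(a)=1\text{ for some }a\in[s,k)\}.
\end{align*}
Neither depends on the decisions. A schedule $d$ meets $e$ exactly $\mu_e(d)=\sum_{k\in U_e}d_i(k)$ times.

Let $\mathcal E_T$ be the set of demands with $t\le T$. Since $\mu_e(d)=0$ if and only if $\Delta_i^R(t)>t-s$, a telescoping sum gives
\begin{equation}\label{eq:cover}
J_T(d)=T\Phi+\E\sum_{e\in\mathcal E_T}w_e\ind\{\mu_e(d)=0\}.
\end{equation}
Under Assumption~\ref{as:cost}, the cost also controls the demands that are met only a few times. As a result, losing a little bandwidth does little harm.

\begin{lemma}\label{lem:few}
For every schedule $d$ and integer $l\ge1$,
\begin{equation}\label{eq:few}
\E\sum_{e\in\mathcal E_T}w_e\ind\{\mu_e(d)\le l\}\le(4l+4)^{q+1}J_T(d).
\end{equation}
Moreover, for $1\le m\le M$ and $\nu=1-m/M$,
\begin{equation}\label{eq:band}
J_T^*(m)\le\Big(1+\frac{C\nu}{(1-\nu)^{q+2}}\Big)J_T^* .
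\end{equation}
\end{lemma}
\begin{proof}See Appendix~\ref{app:few}.\end{proof}

\subsection{Base Schedule}
Let $\varphi_i(x)=xf_i(x)$, with $\varphi_i(0)=0$. The \emph{gain rule} fills its channels with the sensors that have the largest values of
\[
\bar p_i(\omega(k-1))\,\varphi_i(G_i(k)),
\]
where $G_i(k)=\Delta_i^R(k-1)-\Delta_i^L(k-1)$. It computes these ages from its own decisions, as though it ran alone.

For $M<100$, our policy is the gain rule on all $M$ channels. For $M\ge100$, fix $\eta$ such that $1/\eta$ is an integer and
\begin{equation}\label{eq:eta}
10\le1/\eta\le\sqrt M .
\end{equation}
The \emph{base schedule} $d^0$ runs the gain rule on $m_0=\lceil\eta M\rceil$ channels. On one more channel, it polls a uniformly random sensor in each slot. Put $B_e=\ind\{\mu_e(d^0)=0\}$.

Given an integer $H$, call a demand \emph{short} if $t-s\le H$, and \emph{long} otherwise.

\begin{lemma}\label{lem:base}
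For every $m$ and $T$, the gain rule on $m$ channels costs at most $CJ_T^*(m)$. In particular,
\begin{equation}\label{eq:base}
J_T(d^0)\le C\eta^{-(q+2)}J_T^* .
\end{equation}
Take $H=\bar\Delta$ in case (a) of Assumption~\ref{as:time}, and $H=\lceil CNL\ln(NL/\eta)\rceil$ with $C$ large enough in case (b). Then
\begin{equation}\label{eq:long}
\E\sum_{e\in\mathcal E_T\ \mathrm{long}}w_eB_e\le\eta T\Phi .
\end{equation}
\end{lemma}
\begin{proof}See Appendix~\ref{app:base}.\end{proof}

\subsection{Iterated Improvement by Voting}
With this $H$, define the integers
\begin{gather*}
\Lambda=\lceil(q+3)\ln(1/\eta)\rceil,\quad K=\Lambda/\eta^2,\quad W=(1-2\eta)K,\\
M'=M-m_0-1,\qquad m_1=\lfloor(1-2\eta)M'\rfloor,\\
\Gamma=H(2H)^q,\qquad R=(\Gamma/\eta)^2 .
\end{gather*}
There are $K$ voters. In slot $k$, voter $n$ names $m_1$ sensors, recorded as $y^n(k)\in\{0,1\}^N$. The \emph{deficit} of a demand is given by $u_e^1=-\Lambda$ and
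\begin{equation}\label{eq:deficit}
u_e^{n+1}=u_e^n-\eta\mu_e(y^n)+\eta(1-\eta).
\end{equation}
It rises when a voter misses $e$ and falls when a voter meets it. Let
\[
\ell(u)=\begin{cases}\exp(u),&u\le0,\\1+u,&u>0,\end{cases}\qquad\delta(u)=\ell(u)-\ell(u-\eta).
\]
Let $Y_e^n(k)=\sum_{k'\in U_e,\,k'<k}y_i^n(k')$ count the useful votes of voter $n$ before slot $k$. The \emph{score} of sensor $i$ is
\begin{equation}\label{eq:score}
g_i^n(k)=\sum_{\substack{e=(i,s,t)\ \mathrm{short}\\k\in U_e}}w_eB_e\,\delta\big(u_e^n-\eta Y_e^n(k)\big).
\end{equation}

The score depends on the future, so the voter estimates its conditional mean. Let $\Sigma_n$ be the system formed by the environment, the link outcomes, the base schedule and voters $1,\dots,n$. Its state consists of $\omega$, the ages kept by the gain rule, and the last $H$ slots of $\gamma,\theta,d^0,y^1,\dots,y^n$. The score \eqref{eq:score} is a function of this state after slot $k-1$ and of the next $H$ slots of $\Sigma_{n-1}$. It does not involve any future vote of voter $n$.

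Voter $n$ simulates $R$ independent $H$-slot continuations of $\Sigma_{n-1}$ and averages the resulting scores. It names the $m_1$ sensors with the largest averages. Inside a simulation, earlier voters act by the same rule, using fresh simulations of their own. By induction on $n$, this defines each $\Sigma_n$ as a Markov chain that later voters do not affect.

Write $S_e=\sum_{n=1}^K\mu_e(y^n)$ for the number of useful votes that $e$ receives.

\begin{lemma}\label{lem:vote}
For every $T\ge H\Gamma/\eta$,
\begin{multline*}
T\Phi+\E\sum_{e\in\mathcal E_T\ \mathrm{short}}w_eB_e\Big(1-\frac{S_e}W\Big)^+\\
\le\frac{J_T^*(m_1)}{1-2\eta}+\eta^{q+3}J_T(d^0).
\end{multline*}
\end{lemma}
\begin{proof}See Appendix~\ref{app:vote}.\end{proof}

\begin{remark}
Two features make $K$ independent of $N$ and $H$. First, the term $Y_e^n(k)$ discounts a demand as soon as the voter has met it. No step size has to be reduced to compensate for repeated votes. Second, by \eqref{eq:base}, the demands left by the base schedule weigh only a bounded multiple of the optimum. The number of voters depends on the logarithm of that multiple.
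\end{remark}

\subsection{From Votes to Transmissions}
A sensor requests a channel when its new votes would bring its counter to $W$. Votes are added to the counter only in slots with $\theta_i(k)=1$. Algorithm~\ref{alg} gives the details. A sensor selected more than once in a slot transmits once, so at most $m_0+1+M'=M$ channels are used.

\begin{algorithm}[t]
\caption{Voting Policy (for $M\ge100$)}
\label{alg}
\begin{algorithmic}[1]
\STATE Draw independent uniform counters $c_i\in\{0,\dots,W-1\}$.
\FOR{$k=1,2,\dots$}
\STATE Compute $d^0(k)$ and the votes $y^1(k),\dots,y^K(k)$.
\STATE Set $v_i(k)=\min\{W,\sum_ny_i^n(k)\}$ for each $i$.
\STATE Sensor $i$ makes a request if $c_i+v_i(k)\ge W$.
\STATE Grant all requests if there are at most $M'$. Otherwise grant a uniformly random set of $M'$ requests.
\STATE Schedule the granted sensors and those in $d^0(k)$.
\STATE Observe $\omega(k)$ and complete $\theta(k)$ as in Section III-A.
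\STATE For every $i$, set $c_i\leftarrow(c_i+\theta_i(k)v_i(k))\bmod W$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Let $d$ be the schedule of Algorithm~\ref{alg}. Let $\hat d$ be the schedule obtained by granting every request, which may violate \eqref{eq:cap}.

\begin{lemma}\label{lem:round}
For every $T$,
\begin{align}
J_T(\hat d)&=T\Phi+\E\sum_{e\in\mathcal E_T}w_eB_e(1-S_e/W)^+,\label{eq:ideal}\\
J_T(d)&\le(1+C\eta)J_T(\hat d)+C\eta^{q+3}J_T(d^0).\label{eq:real}
\end{align}
\end{lemma}
\begin{proof}See Appendix~\ref{app:round}.\end{proof}

\subsection{Performance Guarantee}
\begin{theorem}\label{thm:main}
For every $q$ there is a constant $C_q$ with the following property. Let Assumptions~\ref{as:cost} and~\ref{as:time} hold, and let $0<\varepsilon\le1/2$. With a suitable $\eta$, the policy above satisfies
\[
J_T(d)\le\Big(1+\varepsilon+\frac{C_q}{\sqrt M}\Big)J_T^*
\]
for every initial environment state and every $T\ge(\bar H/\varepsilon)^{C_q}$. Hence it has the same ratio for Problem~\ref{prob}. It does not need to know $T$, and it uses at most
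\[
N\,(\bar H/\varepsilon)^{C_q\varepsilon^{-2}\ln(1/\varepsilon)}
\]
operations per slot.
\end{theorem}
\begin{proof}See Appendix~\ref{app:main}.\end{proof}

\begin{remark}
The ratio does not depend on $N/M$, the weights, the arrival rates, the success probabilities or the channel memory. No two sensors need be alike. For truncated costs, the work is linear in $N$.
\end{remark}

\section{Limits of Low-Complexity Scheduling}
\subsection{Hardness of Approximation}
For general environments, the term $M^{-1/2}$ in Theorem~\ref{thm:main} cannot be improved, and Assumption~\ref{as:cost} cannot simply be dropped.

\begin{theorem}\label{thm:hard}
There is an absolute constant $c_0>0$ such that the following holds for every fixed $M\ge2$.
\begin{enumerate}
\item It is NP-hard to approximate the value of Problem~\ref{prob} within $1+c_0/\sqrt M$. This holds with an explicitly listed chain, arrivals in every slot, ON/OFF links whose current states are known, $q=1$, and both cases of Assumption~\ref{as:time} satisfied with $\bar\Delta,L=O(N)$.
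\item Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized scheduler with polynomial time per slot attains that ratio on these instances at all horizons beyond a polynomial bound.
\item If $M$ is even and $f_i(h)=\exp(\alpha h)-1$ for a fixed $\alpha>0$, it is NP-hard to approximate the value within any constant factor.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:hard}.\end{proof}

Taking $\varepsilon=1/(2\sqrt M)$ in Theorem~\ref{thm:main} gives matching bounds.

\begin{corollary}
Fix $q$ and $M\ge2$, and let $\bar H$ be given in unary. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the best ratio attainable under Assumptions~\ref{as:cost} and~\ref{as:time}, with polynomial time per slot and at all horizons beyond a polynomial bound, lies between $1+c_0/\sqrt M$ and $1+(C_q+1)/\sqrt M$.
\end{corollary}

\subsection{Suboptimality of Index Policies}
In Example~\ref{ex:ge}, an \emph{index policy} ranks the sensors by numbers $I_i(\Delta_i^L,\Delta_i^R,\vartheta)$ and schedules an initial segment of the ranking. Ties are broken by a fixed or independently drawn order. The functions $I_i$ may differ between sensors and may depend on the whole instance. Whittle-type policies have this form. So does SISP, because it minimizes a sum of per-sensor terms subject to \eqref{eq:cap}.

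\begin{theorem}\label{thm:index}
There are an absolute constant $c_1>0$ and instances of Example~\ref{ex:ge} with $N=16n$, $M=7n$, $q=9$ and $\bar\Delta=4$ such that, for all large $n$, every index policy has long-run cost at least $1+c_1$ times the optimum.
\end{theorem}
\begin{proof}See Appendix~\ref{app:index}.\end{proof}

\begin{remark}
Our constant $c_1$ is very small, and we have not optimized it. In the example, packets accumulate during a shared outage and crowd the next good slot. Other sensors should then transmit early, but their own ages do not tell them so.
\end{remark}

\section{Conclusion}
For doubling costs in an observed Markov environment that can be simulated, a bounded number of improvement rounds brings dual-AoI scheduling within $1+\varepsilon+O(M^{-1/2})$ of optimal. For fixed $\varepsilon$, the work per slot is polynomial in the network size and the time scale. The order $M^{-1/2}$ is optimal unless $\mathrm{NP}\subseteq\mathrm{BPP}$, and index policies can fail to approach the optimum even with two channel states.

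Our hardness proof uses many channel states. It does not exclude better ratios for the two-state channel, either with few channels or with exponential costs. We have also not treated channels that are observed only through acknowledgments, or removed $\varepsilon$ from the exponent of the running time.

\appendices

\section{Proof of Lemma~\ref{lem:few}}\label{app:few}
Fix a sensor and a sample path, and omit the index $i$. Put $D=2^{q+1}$ and $F(x)=\sum_{h=1}^xf(h)$. For positive integers $x$ and $c$, Assumption~\ref{as:cost} gives
\begin{equation}\label{eq:doubling}
f(cx)\le(2c)^qf(x),\qquad\varphi(x)\le F(2x)\le DF(x).
\end{equation}

Let $r_1<\dots<r_z\le T$ be the slots in which $d$ delivers a packet newer than the one at the receiver. Let $\tau_j$ be the arrival slot of the $j$th such packet. Set $\tau_0=0$, $r_0=1$ and $r_{z+1}=T+1$. The buffer holds the newest packet, so $\tau_j<r_j\le\tau_{j+1}$ wherever these are defined. On $\mathcal I_j=[r_j,r_{j+1})$, the age is $t-\tau_j$. Its peak is $P_j=r_{j+1}-1-\tau_j$, and
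\[
|\mathcal I_j|\le P_j,\qquad\tau_{j+1}-\tau_j\le P_j .
\]

Let $\mathcal C$ be the cost of this sensor up to $T$. On $(\tau_j,r_{j+1})$, the age is at least $t-\tau_j$, so these slots cost at least $F(P_j)$. Each slot lies in at most two such intervals, because $\tau_{j+2}\ge r_{j+1}$. By \eqref{eq:doubling},
\begin{equation}\label{eq:peaks}
\sum_{j=0}^z\varphi(P_j)\le2D\,\mathcal C .
\end{equation}

Take $t\in\mathcal I_j$, and put $j'=(j-l)^+$ and $\hat P_j=\max\{P_{j'},\dots,P_j\}$. A demand $(i,s,t)$ with $1\le s\le\tau_{j'}$ is met in the $l+1$ slots $r_{j-l},\dots,r_j$. Hence the demands that end at $t$ and are met at most $l$ times have total weight at most
\[
f(t-\tau_{j'})\le f((l+1)\hat P_j)\le(2l+2)^qf(\hat P_j).
\]
The sum over $t\in\mathcal I_j$ is at most $(2l+2)^q\varphi(\hat P_j)$. Also, $\sum_j\varphi(\hat P_j)\le(l+1)\sum_j\varphi(P_j)$. By \eqref{eq:peaks}, the total is at most $D(2l+2)^{q+1}\mathcal C=(4l+4)^{q+1}\mathcal C$. Summing over sensors and taking expectations proves \eqref{eq:few}.

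For \eqref{eq:band}, run any $M$-channel policy $d$ in the background. In each slot, keep a uniformly random set of $m$ of its selections, or all of them if there are fewer. Given the background run, each selection is dropped with probability at most $\nu$, independently across slots. A demand with $\mu_e(d)=l$ is thus lost with probability at most $\nu^l$. By \eqref{eq:cover} and \eqref{eq:few}, the cost grows by at most
\[
J_T(d)\sum_{l\ge1}(4l+4)^{q+1}\nu^l\le\frac{C\nu}{(1-\nu)^{q+2}}J_T(d).
\]
Taking the infimum over $d$ completes the proof.

\section{Proof of Lemma~\ref{lem:base}}\label{app:base}
Let $d^g$ be the gain rule and $d^*$ any causal policy, both with $m$ channels. Throughout, $G_i(k)$ refers to the ages of $d^g$. Given the past, $\theta_i(k)$ has mean $\bar p_i(\omega(k-1))$. The definition of the rule therefore gives
\begin{equation}\label{eq:greedy}
\E\sum_{k\le T}\sum_i\big(d_i^*(k)-d_i^g(k)\big)\theta_i(k)\varphi_i(G_i(k))\le0 .
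\end{equation}

Fix a sensor and a path, and let $\mathcal C^g$ and $\mathcal C^*$ be its costs under the two policies. First use the notation of Appendix~\ref{app:few} for $d^g$. Its successful transmissions have $G=0$, except that $G(r_j)=\tau_j-\tau_{j-1}$ for $j\ge1$. The disjoint intervals $(\tau_{j-1},\tau_j]$ cost at least $F(\tau_j-\tau_{j-1})$ each. Thus
\begin{equation}\label{eq:own}
\sum_{k\le T}d^g(k)\theta(k)\varphi(G(k))\le D\,\mathcal C^g .
\end{equation}

Now use that notation for $d^*$, and put $G_0=0$ and $G_j=G(r_j)$ for $j\ge1$. Just before slot $r_j$, the receiver under $d^g$ holds the packet from slot $\tau_j-G_j$. So $d^g$ pays at most $P_jf(P_j+G_j)$ on $\mathcal I_j$. For integers $P\ge1$ and $G\ge0$,
\[
Pf(P+G)\le\frac{\varphi(G)}{2D}+(2D^2+2)^q\varphi(P).
\]
Indeed, if $G\ge D^2P$, the left side is at most $D^{-2}Gf(2G)\le\varphi(G)/(2D)$. Otherwise it is at most $Pf((D^2+1)P)$, and \eqref{eq:doubling} applies. Summing over $j$ and using \eqref{eq:peaks}, we get
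\[
\mathcal C^g\le\frac1{2D}\sum_{k\le T}d^*(k)\theta(k)\varphi(G(k))+C\,\mathcal C^* .
\]
Together with \eqref{eq:greedy} and \eqref{eq:own}, this yields $J_T(d^g)\le\frac12J_T(d^g)+CJ_T(d^*)$. Both costs are finite, so the first claim follows. Extra transmissions never increase an age, and $m_0/M\ge\eta$. Hence \eqref{eq:band} gives \eqref{eq:base}.

In case (a), long demands have zero weight. In case (b), consider a demand with $t-s=h$. The interval $(s,t]$ contains $\lfloor h/L\rfloor$ disjoint blocks of $L$ slots. Given the past, polling meets the demand within a block with probability at least $1/(2N)$. Therefore $\E B_e\le2\exp(-h/(2NL))$. Assumption~\ref{as:cost} also gives
\begin{equation}\label{eq:poly}
f_i(h+1)\le(2h)^qf_i(1).
\end{equation}
The left side of \eqref{eq:long} is thus at most
\[
T\Phi\sum_{h>H}2(2h)^q\,\mathrm e^{-h/(2NL)}\le CT\Phi\,(NL)^{q+1}\mathrm e^{-H/(4NL)} .
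\]
This is at most $\eta T\Phi$ for the stated $H$.

\section{Proof of Lemma~\ref{lem:vote}}\label{app:vote}
The function $\ell$ is convex, $\ell(u)\ge u^+$, and $\ell'(u)=\min\{1,\mathrm e^u\}$. So $\delta$ is nondecreasing, $0\le\delta\le\eta$, and $\delta(u+\eta)\le\mathrm e^\eta\delta(u)$. Convexity and $(1-\eta)\mathrm e^\eta\le1$ give
\begin{equation}\label{eq:step}
\ell(u+\eta(1-\eta))-\ell(u)\le(1-\eta)\delta(u+\eta)\le\delta(u).
\end{equation}
A slot is useful for at most $h$ demands of sensor $i$ with $t-s=h$. By \eqref{eq:poly},
\begin{equation}\label{eq:range}
0\le g_i^n(k)\le\eta Hf_i(H+1)\le\eta\Gamma f_i(1).
\end{equation}

Run any causal policy $d^*$ with $m_1$ channels on the same path, with independent private randomness. Put $Z_e=\ind\{\mu_e(d^*)\ge1\}$. For random variables $x_e$, write
\[
\langle x\rangle=\E\sum_{e\in\mathcal E_T\ \mathrm{short}}w_eB_ex_e .
\]
Fix a voter $n$, and let $\tilde u_e=u_e^n-\eta\mu_e(y^n)$.

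\emph{Step 1: the voter collects almost as much score as $d^*$.}
Condition on the private randomness of $d^*$ and on the history of $\Sigma_n$ through slot $k-1$. This fixes $d^*(k)$. Let $\bar g_i$ be the conditional mean of $g_i^n(k)$, and let $\hat g_i$ be the voter's estimate.

The $R$ simulated continuations of $\Sigma_{n-1}$ and its true continuation are conditionally independent and identically distributed. This has two consequences. First, $y^n(k)$ is conditionally independent of $g^n(k)$. Second, by \eqref{eq:range},
\[
\E|\hat g_i-\bar g_i|\le\frac{\eta\Gamma f_i(1)}{2\sqrt R}=\frac{\eta^2f_i(1)}2 .
\]
We use only the weaker bound $\eta^2f_i(1)$, which leaves room for computing the scores in finite precision.

The estimates are nonnegative, so the voter's choice satisfies $\sum_i(d_i^*(k)-y_i^n(k))\hat g_i\le0$. Replacing $\hat g_i$ by $\bar g_i$ changes this sum by at most $\sum_i|\hat g_i-\bar g_i|$. Therefore
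\begin{equation}\label{eq:s1}
\E\sum_{k\le T}\sum_i\big(d_i^*(k)-y_i^n(k)\big)g_i^n(k)\le\eta^2T\Phi .
\end{equation}

\emph{Step 2: the voter's score telescopes.}
The successive useful votes for a short demand $e\in\mathcal E_T$ contribute $w_eB_e[\ell(u_e^n)-\ell(\tilde u_e)]$ in total. Short demands outside $\mathcal E_T$ contribute only in the last $H$ slots. By \eqref{eq:range}, they add at most $\eta H\Gamma\Phi\le\eta^2T\Phi$. Hence
\begin{equation}\label{eq:s2}
\E\sum_{k\le T}\sum_iy_i^n(k)g_i^n(k)\le\langle\ell(u^n)-\ell(\tilde u)\rangle+\eta^2T\Phi .
\end{equation}

\emph{Step 3: the score of $d^*$.}
If $e=(i,s,t)\in\mathcal E_T$ has $Z_e=1$, then $d_i^*(k)=1$ for some $k\in U_e$. Since $Y_e^n(k)\le\mu_e(y^n)$ and $\delta$ is nondecreasing,
\begin{equation}\label{eq:s3}
\E\sum_{k\le T}\sum_id_i^*(k)g_i^n(k)\ge\langle Z\delta(\tilde u)\rangle .
\end{equation}

\emph{Step 4: summing over voters.}
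By \eqref{eq:deficit} and \eqref{eq:step},
\[
\ell(u_e^{n+1})-\ell(\tilde u_e)\le Z_e\delta(\tilde u_e)+\eta(1-Z_e).
\]
By \eqref{eq:cover}, $\langle1-Z\rangle\le J_T(d^*)-T\Phi$. Combining these with \eqref{eq:s1}--\eqref{eq:s3} gives
\[
\langle\ell(u^{n+1})\rangle-\langle\ell(u^n)\rangle\le\eta\big[J_T(d^*)-(1-2\eta)T\Phi\big].
\]
At the start, $\langle\ell(u^1)\rangle\le\mathrm e^{-\Lambda}J_T(d^0)\le\eta^{q+3}J_T(d^0)$. At the end, $u_e^{K+1}=\eta(W-S_e)$, because $\Lambda=K\eta^2$. Summing over $n$ and using $\ell(u)\ge u^+$, we obtain
\begin{multline*}
\eta W\langle(1-S/W)^+\rangle\le\eta^{q+3}J_T(d^0)\\
+\eta K\big[J_T(d^*)-(1-2\eta)T\Phi\big].
\end{multline*}
Divide by $\eta W\ge1$, use $K/W=1/(1-2\eta)$, and take the infimum over $d^*$.

\section{Proof of Lemma~\ref{lem:round}}\label{app:round}
Condition on the whole trajectory of $\Sigma_K$, which is independent of the initial counters. At any time, each counter is its initial value plus a fixed shift modulo $W$. The counters are therefore independent and uniform. In slot $k$, the requests are independent with probabilities $v_i(k)/W$, whose sum is at most $Km_1/W\le M'$.

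The set $U_e$ consists of all slots with $\theta_i=1$ in an interval, and the counter moves only in slots with $\theta_i=1$. Let $c$ be its value at the start of that interval. No request occurs in $U_e$ if and only if $c+\sum_{k\in U_e}v_i(k)<W$. This has probability $(1-S_e/W)^+$. If some $v_i(k)$ with $k\in U_e$ was capped at $W$, both this expression and the probability are zero. Now \eqref{eq:cover} gives \eqref{eq:ideal}.

Next, condition also on the initial counter of sensor $i$, which fixes $\hat d_i$. Let $X(k)$ be the number of requests by the other sensors. Given all counters, a request of sensor $i$ in slot $k$ is refused with probability at most
\[
\zeta(k)=(X(k)+1-M')^+/M',
\]
independently across slots. For $x>0$, Bernstein's inequality gives
\[
\Pr\{X(k)\ge M'+x\}\le\exp\Big(-\frac{x^2}{2M'+2x/3}\Big).
\]
By \eqref{eq:eta}, $M'\ge M/2\ge\eta^{-2}/2$. Integrating the tail shows that $\E[\zeta(k)^l]\le C\eta^l$ for $1\le l\le q+3$. By H\"older's inequality, any $l\le q+3$ given requests of sensor $i$ are all refused with probability at most $C\eta^l$.

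The schedule $d$ misses $e$ only if $B_e=1$ and all $\mu_e(\hat d)$ useful requests are refused. The conditional probability of this is at most
\[
\ind\{\mu_e(\hat d)=0\}+C\eta\,\ind\{\mu_e(\hat d)\le q+2\}+C\eta^{q+3}B_e .
\]
Multiply by $w_e$, sum over $\mathcal E_T$, and take expectations. Applying \eqref{eq:cover} and \eqref{eq:few} proves \eqref{eq:real}.

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
For $M<100$, Lemma~\ref{lem:base} gives a constant ratio, which suffices when $C_q$ is large. Let $M\ge100$. By \eqref{eq:eta},
\[
m_1\ge(1-3\eta)M-3\ge(1-4\eta)M .
\]
So \eqref{eq:band} gives $J_T^*(m_1)\le(1+C\eta)J_T^*$. By \eqref{eq:base}, $\eta^{q+3}J_T(d^0)\le C\eta J_T^*$.

Let $T\ge H\Gamma/\eta$. Equations \eqref{eq:ideal} and \eqref{eq:long} and Lemma~\ref{lem:vote} give $J_T(\hat d)\le(1+C\eta)J_T^*$. Then \eqref{eq:real} gives $J_T(d)\le(1+C'\eta)J_T^*$, where $C'\ge10$ depends only on $q$. Choose
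\[
1/\eta=\min\{\lceil C'/\varepsilon\rceil,\lfloor\sqrt M\rfloor\}.
\]
Then \eqref{eq:eta} holds and $C'\eta\le\varepsilon+2C'/\sqrt M$. Moreover, $H$, $R$ and $H\Gamma/\eta$ are at most $(\bar H/\varepsilon)^C$. This proves the bound on the cost.

Let $\mathcal T_n$ be the work needed to advance $\Sigma_n$ by one slot. Linear-time selection gives $\mathcal T_0=O(N)$. Copying a state and evaluating all scores on one continuation takes $O(NKH^3)$ operations. Thus
\[
\mathcal T_n\le(1+RH)\mathcal T_{n-1}+O(RNKH^3).
\]
Since $K\le C\varepsilon^{-2}\ln(1/\varepsilon)$, the bound on the work follows.

\section{Proof of Theorem~\ref{thm:hard}}\label{app:hard}
We use the hardness of bounded-occurrence 2-2 set splitting \cite{guruswami}; see also \cite{cnn,spielman}. There are constants $b\in\mathbb N$ and $\beta>0$ for which the following problem is NP-hard. The input is a family of $m$ sets of size four, with every element in at most $b$ sets. In a yes-instance, some two-coloring gives every set two elements of each color. In a no-instance, every two-coloring fails to do so for at least $\beta m$ sets. The task is to tell the two apart.

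\emph{Sensors.}
First let $M$ be even. Greedily give the sets $4b$ labels so that sets with the same label are disjoint. Take $4b$ disjoint copies of the family, with the labels shifted cyclically from one copy to the next. Their union has $4b$ \emph{classes}, each consisting of exactly $m$ disjoint sets. Add one more class, consisting of $m$ disjoint pairs of new \emph{dummy} elements. Call the result a \emph{block}.

Take $2M$ blocks and divide them into four groups of $M/2$. Every element of every block is a sensor, so $4m\le N\le(32b+4)Mm$. Put $\Pi=2N$. Packets arrive in every slot, and $f_i(h)=1+\ind\{h>5\Pi\}$.

\emph{Channel.}
Time is divided into periods of $6\Pi$ slots. Links are OFF ($p_i=0$) except in the following slots of each period, where the listed sensors are ON ($p_i=1$).
\begin{itemize}
\item \emph{Reset.} In slot $i\le N$, sensor $i$ is ON.
\item \emph{Choice.} For each non-dummy element of a block, its $2M$ copies are ON together in a separate slot of $(2\Pi,3\Pi]$.
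\item \emph{Test.} After slot $3\Pi$, each block independently draws a uniform class and a uniform cyclic shift of the $m$ sets in that class. The draws are revealed. Each group has $m$ test slots in $(3\Pi,4\Pi]$. In its $j$th test slot, the $j$th drawn set of each of its blocks is ON. Every sensor outside the drawn classes is ON alone in another slot of $(3\Pi,4\Pi]$.
\end{itemize}
The state is the position in the period together with the draws. For fixed $M$, there are polynomially many states. Assumption~\ref{as:cost} holds with $q=1$, and Assumption~\ref{as:time} holds with $\bar\Delta=5\Pi+1$ and $L=6\Pi+1$.

\emph{Yes-instances.}
Serve every sensor that is ON alone. In the choice slots, serve the first color in $M$ blocks and the second color in the other $M$. Every tested set then has exactly two members not served in a choice slot. So each test slot has exactly $M$ such sensors, and we serve them. No age exceeds $5\Pi$, and hence $J_T^*=NT$.

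\emph{No-instances.}
Fix any policy, and condition on the history through the choice slots of a period, before the draws. Fix $j\le m$. For block $a$, let $X_a+2$ be the number of members of its $j$th drawn set that were not served in a choice slot. The variables $X_a\in[-2,2]$ are independent, and each drawn set is uniform among the sets of its block.

At most half of the copies of any element were served, so $\sum_a\E X_a\ge0$. The dummy class gives $\Pr\{X_a=0\}\ge1/(4b+1)$. Being served or not is a two-coloring, so $\Pr\{X_a\ne0\}\ge\beta/2$. Since $X_a$ is an integer,
\[
\operatorname{Var}X_a\ge\Pr\{X_a=0\}\Pr\{X_a\ne0\}\ge\sigma^2:=\frac\beta{8b+2}.
\]

Let $X$ be the sum of the $X_a$ over one group. Let $V=X-X'$, where $X'$ is an independent copy. Then $V$ is a sum of independent symmetric variables bounded by $4$, so
\[
\E V^2\ge\sigma^2M,\qquad\E V^4\le3(\E V^2)^2+16\,\E V^2 .
\]
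H\"older's inequality gives
\[
2\,\E|X|\ge\E|V|\ge\frac{(\E V^2)^{3/2}}{(\E V^4)^{1/2}}\ge c\sqrt M
\]
for an absolute constant $c>0$. Since $X^+=(|X|+X)/2$, the four values of $\E X^+$ sum to at least $c\sqrt M$.

A test slot contains $M+X$ sensors not served in a choice slot, so at least $X^+$ of them remain unserved. Different test slots contain different sensors. In expectation, at least $cm\sqrt M$ sensors per period therefore receive nothing between two consecutive reset slots. Each pays one extra unit in each of the $\Pi$ slots before its next reset. As $m=\Omega(N/M)$, there is an absolute constant $c'>0$ such that
\[
J_T^*\ge(1+c'/\sqrt M)\,NT\qquad\text{for all }T\ge12\Pi .
\]

\emph{Odd $M$.}
Use the construction for $M-1$. Add one sensor that is always ON, has an arrival in every slot, and has cost $6\Pi\min\{h,2\}$. After the first slot, skipping it costs $6\Pi$, while canceling another transmission costs at most $5\Pi$. We may thus assume that it is always served. This adds $12N$ per slot in both cases and changes the relative gap by a constant factor. Choosing $c_0$ below the resulting gap constant proves part 1.

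For part 2, simulate the supposed scheduler up to a polynomial horizon. The total cost lies between $T\Phi$ and $2T\Phi$. Hence polynomially many independent runs estimate its mean well enough to separate the two cases.

For part 3, use the even-$M$ construction with $f_i(h)=\exp(\alpha h)-1$. A yes-instance costs at most $N\exp(5\alpha\Pi)$ per slot. In a no-instance, each missed sensor reaches age $6\Pi$, so the average cost is $\Omega((\exp(6\alpha\Pi)-1)/\Pi)$. The ratio tends to infinity with $N$.

\section{Proof of Theorem~\ref{thm:index}}\label{app:index}
Let all four channel transition probabilities be $1/2$. Call slot $k$ good if $\vartheta(k-1)=1$, and bad otherwise. Take $M=7n$ and the following sensors.
\begin{center}
\begin{tabular}{cccccl}
\toprule
Type&Number&$\lambda_i$&$p_i^0$&$p_i^1$&$f_i(h)$\\
\midrule
A&$n$&$1$&$1$&$1$&$1+12\cdot\ind\{h>2\}$\\
B&$8n$&$1/2$&$0$&$1$&$1+64\cdot\ind\{h>3\}$\\
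C&$7n$&$1$&$0.01$&$0.01$&$1+500\cdot\ind\{h>1\}$\\
\bottomrule
\end{tabular}
\end{center}
The cost of a slot is $4040n$ minus a \emph{reward}: each sensor earns $12$, $64$ or $500$ if its age is within its threshold. The first and last three slots change the totals below by $O(n)$, and we ignore them.

Charge each transmission in slot $k$ the price $P(k)$ in the next table. A sensor's \emph{net reward} is its reward minus its payments.
\begin{center}
\begin{tabular}{lcccl}
\toprule
Slot&$P$&$V$&$\bar V$&Rule for type A\\
\midrule
Good, after two bad&16&12&3&$d(k)=0$\\
Other good&5&2&3&$d(k)=1-d(k-1)$\\
Bad, after good&5&4&1&$d(k)=1-d(k-1)$\\
Bad, after bad&5&0&6&$d(k)=1$\\
\bottomrule
\end{tabular}
\end{center}
Slots in the first row are called \emph{congested}. In each row, $\bar V(k)$ is the conditional mean of $V(k+1)$.

\emph{Type A.}
Add $\bar V(k)d(k)-V(k)d(k-1)$ to the net reward of slot $k$. These terms telescope in expectation. The adjusted reward is
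\[
12\max\{d(k-1),d(k)\}-(P-\bar V)\,d(k)-V\,d(k-1).
\]
At $(d(k-1),d(k))=(0,0),(0,1),(1,0),(1,1)$, its values in the four rows are
\begin{gather*}
(0,-1,0,-13),\qquad(0,10,10,8),\\
(0,8,8,4),\qquad(0,13,12,13).
\end{gather*}
In each row, the maximum over $d(k)$ does not depend on $d(k-1)$. The listed rule attains it, and each deviation loses at least $1$.

\emph{Type B.}
Call a good slot $k$ an \emph{opportunity} if the buffered packet arrived in a slot $s\ge k-3$ and all slots in $(s,k)$ are bad. Transmitting exactly at opportunities earns the largest possible reward in every slot $t$. This is because the first good slot in which the buffer holds a packet from slot $t-3$ or later is an opportunity, if it occurs by slot $t$.

Skipping an opportunity saves at most $16$. With conditional probability $1/4$, the next two slots are bad, and the reward $64$ of slot $s+3$ is lost. Different opportunities have different $s$. So this rule maximizes the expected net reward, and each transmission in a bad slot loses a further $5$.

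\emph{Type C.}
A transmission earns $5$ in expectation. Its expected net reward is negative in congested slots and zero in all others.

\emph{The optimum.}
Let $\mathcal U_T$ be the sum of these maximal expected net rewards plus $M\,\E\sum_{k\le T}P(k)$. A \emph{defect} is either a deviation of a type-A sensor from its rule, or a channel in a bad slot that is idle or given to type B. The preceding bounds show that every policy satisfies
\begin{equation}\label{eq:defect}
\E[\text{reward}]\le\mathcal U_T-\E[\text{number of defects}]+O(n).
\end{equation}

Conversely, follow the type-A rule, serve type-B opportunities as far as capacity allows, and fill all uncongested slots with type C. Given the channel path, the number of opportunities in a good slot is binomial. Its mean is $4n$ or $6n$ in an uncongested slot, where at least $6n$ channels are available. Its mean is $7n$ in a congested slot, where exactly $7n$ are available. Thus the expected numbers of skipped opportunities and idle channels are $O(\sqrt n)$ per slot. Each loses a bounded amount, so this policy earns at least $\mathcal U_T-O(T\sqrt n+n)$.

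\emph{Index policies.}
Fix any history. Consider two continuations of five slots, each of probability $1/32$:
\[
\text{I: bad, bad, good, good, bad;}\qquad\text{II: five bad slots.}
\]
Couple them with the same arrivals, type-C link outcomes and tie-breaking. Let $X$ be the total number of defects in both. Let $Y$ be the number of type-C sensors with $\theta_i=1$ in at least one of the first four slots. Then $\E Y\le0.28n$. Every other type-C sensor enters the fifth slot with the same ages in I and II.

Let $\mathcal A$ be the set of type-A sensors that follow their rule throughout both continuations, so $|\mathcal A|\ge n-X$. In I, they transmit in slots 2 and 4 but not in slots 3 and 5. In II, they transmit in slots 4 and 5. In both, they enter slot 5 with ages $(0,1)$ and a bad channel.

Suppose that $\mathcal A$ contains a sensor $a$. There are exactly $M$ type-C sensors, so at least $|\mathcal A|$ of them are unscheduled in slot 5 of II. These rank below $a$. At least $|\mathcal A|-Y$ of them also rank below $a$ in slot 5 of I. There $a$ is unscheduled, so they are unscheduled too. That slot therefore has at least $|\mathcal A|-Y$ channels not given to type C. Each such channel is a defect or serves a type-A sensor outside $\mathcal A$. Hence $|\mathcal A|-Y\le X$, which also holds when $\mathcal A$ is empty.

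It follows that $2X\ge n-Y$, so $\E X\ge0.36n$. Every window of five slots thus contains at least $0.36n/32$ defects in expectation. By \eqref{eq:defect}, every index policy exceeds the optimal long-run cost by at least $0.36n/160-O(\sqrt n)$. The optimal cost is at most $4040n$, which proves the theorem.

\end{document}
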